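# Action Noise Bounds the Planning Horizon of Almost Every Permutation MDP: An Inverse-Square Law up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Reset noise limits the planning horizon of a Markov Decision Process (MDP) because it erases the current state. Action noise only replaces the chosen action by another one. We show that it nevertheless bounds the horizon in almost every large MDP whose $d$ actions permute the states, for fixed $d\ge2$. If actions slip with probability $\epsilon\le1/d$, then planning in the noisy MDP with a reduced discount $\gamma'$ loses $O((1-\gamma')\epsilon^{-2}\log^4(1/\epsilon))$ reward per step. The bound is independent of the number $n$ of states and holds simultaneously for all rewards in $[0,1]$. It covers discounted reward from a uniform start and average reward from every start. The exponent two is optimal: for small $\epsilon$ and large $n$, every planner needs lookahead $\Omega(\epsilon^{-2}/\log(1/\epsilon))$ to guarantee a small constant loss. Without noise it needs $\Omega(\log n)$. If inverse actions are added and slips are uniform, the transition to a bounded horizon occurs at $\epsilon=1/2$. We also give a sufficient condition for a bounded horizon in general MDPs.

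## 1. Introduction

Agents are routinely trained with horizons far shorter than the tasks they face. Chen et al. (2026) propose that noise in the environment explains why this works, and that noise therefore favors simple decision-making. They prove that reset noise of rate $\epsilon$ turns a discount $\gamma$ into $(1-\epsilon)\gamma$. The horizon is then of order $1/\epsilon$, however large the MDP and however patient the agent.

Their experiments use a more familiar perturbation, in which the agent occasionally executes the wrong action. No comparable guarantee is available for it. Their effective discounts for sticky and reversible noise tend to one with $\gamma$. General bounds on the loss from shallow planning involve the span of the value function or a mixing time, and these can grow with the state space. After a slip the agent is still at a successor of its previous state, so there is no evident reason why the distant future should stop mattering.

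We ask whether a small amount of action noise bounds the horizon of a *typical* environment, for *every* reward. We answer this for environments in which each action permutes the states. The dynamics are drawn at random, and the reward and slip destinations may then be chosen adversarially.

For these environments the answer is yes, and the horizon is $\epsilon^{-2}$ up to logarithmic factors (Sections 4 and 5). Action noise thus bounds the horizon as reset noise does, but with a different exponent. Section 6 shows how the picture changes when slips can be undone, and what can be said for general MDPs.

*Table 1.* **Lookahead needed for a small constant loss per step**, for the worst reward and discount and for large $n$.

| Dynamics | Noise | Lookahead |
|---|---|---|
| Arbitrary | Reset (Chen et al., 2026) | $\tilde O(1/\epsilon)$ |
| Random permutations | None | $\Omega(\log n)$ |
| Random permutations | Action noise, small $\epsilon$ | $\tilde\Theta(1/\epsilon^2)$ |
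| Random permutations and their inverses | Uniform slips, $\epsilon<\frac12$ | $\Omega(\log n)$ |
| Random permutations and their inverses | Uniform slips, $\frac12<\epsilon\le1-\frac1{2d}$ | Bounded in $n$ |
| Arbitrary, with a mixing policy | Action divergence below the mixing rate | Bounded in $n$ |

All our upper bounds concern planning in the noisy MDP. We do not claim that its optimal policy agrees with that of a noise-free MDP.

## 2. Related Work

**Discount factor and noise.** Lower discounts can reduce approximation and estimation error (Petrik & Scherrer, 2008; Jiang et al., 2015). Rathnam et al. (2023) and Chen et al. (2026) identify changes of dynamics that are equivalent to a lower discount. Batra (2026) characterizes the kernels that share optimal actions at a fixed discount. Belomestny (2026) studies how noise affects the number of simulator calls, also at a fixed discount. We seek bounds that persist as $\gamma\to1$ and $n\to\infty$.

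**Shallow planning.** The closest earlier result is that of Jiang et al. (2016), who bound the loss through action variation and the span of the value function. Other bounds use mixing (Kakade, 2001) or the bias span (Wang et al., 2022). In our setting, mixing times and the diameter are $\Omega(\log n)$. The span at a fixed discount $\gamma'$ can also approach its trivial maximum $1/(1-\gamma')$: reward all states reachable from a given state within $\frac13\log_dn$ steps. Our proof allows such extreme values and shows that no policy spends much time on them.

**Controlled random walks.** Uniform action noise is the biased walk of Azar et al. (1996), who showed that a controller can boost the probability of a set by a power. Lemma 4.5 uses the same trade-off between path length and success probability. Olesker-Taylor et al. (2024) bound such boosting through power-mean inequalities and show that expansion survives weak reversible reweighting. Our use of Hölder's inequality in Section 6 is in that spirit. Sood & Grassberger (2007) describe a localization transition for a fixed walk biased toward one vertex of a random graph. Theorem 6.1 concerns all policies and all rewards.

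## 3. Preliminaries and Notation

Consider a finite MDP with $n$ states, rewards $R:S\to[0,1]$, and a start distribution $\mu$ of full support. Norms, inner products, variances and medians are taken under $\mu$. Write
$$P_af(s)=\sum_{s'}P(s'|s,a)f(s'),\qquad Nf=\max_aP_af .$$
The operator $N$ is monotone, positively homogeneous, and commutes with adding constants. The optimal value $V=V^*_{\gamma'}$ satisfies $V=R+\gamma'NV$ and $0\le V\le1/(1-\gamma')$. Hence
$$|V-NV|\le1.\tag{1}$$

For $\gamma<1$, let $J_\gamma(\pi)=(1-\gamma)\mathbb E\sum_t\gamma^tR(S_t)$ with $S_0\sim\mu$. Let $J_1(\pi)$ be the lower limit of the expected average reward from an arbitrary fixed start state. The *loss* of $\pi$ is $\sup_{\pi'}J_\gamma(\pi')-J_\gamma(\pi)$. An *occupancy* $\nu$ is either the normalized discounted state distribution of a policy started from $\mu$, or a limit point of its time-averaged state distributions from any start.

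A policy is *$\xi$-greedy at discount $\gamma'$* if its actions satisfy $P_aV^*_{\gamma'}\ge NV^*_{\gamma'}-\xi$. We call $B\ge1$ a **horizon constant** if, for every reward and all $0<\gamma'\le\gamma\le1$ with $\gamma'<1$, every such policy has loss at most
$$B(1-\gamma'/\gamma)+\xi\ \le\ B(1-\gamma')+\xi .$$

A planner has **lookahead $k$** if at time $t$ it knows $R$ only on states reachable within $k$ steps from $S_0,\dots,S_t$. It may know the whole transition model and use memory and randomness.

**Permutation MDPs.** Fix $d\ge2$. Action $a\in\{1,\dots,d\}$ moves $s$ to $\sigma_a(s)$, where $\sigma_a$ is a permutation, and $\mu$ is uniform. This gives a labelled directed graph with all in-degrees and out-degrees equal to $d$. Let $Kf=\frac1d\sum_af\circ\sigma_a$.

Under **$\epsilon$-action noise**, the chosen action is executed with probability $1-\epsilon$. Otherwise a different action is executed, drawn from any distribution depending on the state and the chosen action. Put $\lambda=-\log(1-\epsilon)$. Given $f$, let $s'$ and $s''$ be the heads of the best and second-best edges out of $s$, ranked by $f$. For $\epsilon\le1/d$,
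$$Kf(s)\le(1-\epsilon)f(s')+\epsilon\min_af(\sigma_as)\le Nf(s)\le(1-\epsilon)f(s')+\epsilon f(s'').\tag{2}$$
Unless stated otherwise, positive constants $c,C$ depend only on $d$ and may change between uses.

**Generic dynamics.** A vertex of a subgraph is *irregular* if its in-degree or out-degree in that subgraph differs from one. The dynamics are *generic* if they have two properties.

- **Expansion.** With $\theta=0.9$, every $f$ satisfies
$$\langle f,Kf\rangle\le\theta\|f\|_2^2+(1-\theta)(\mu f)^2.\tag{E}$$
- **Sparsity.** Every subgraph with $w\le n/2$ vertices, $w+g>w$ edges and $z$ irregular vertices satisfies
$$g\log(n/w)\le w\log d+C_*z\log(ew/z).\tag{S}$$

**Lemma 3.1.** *For a suitable $C_*=C_*(d)$, independent uniform permutations are generic with probability tending to one as $n\to\infty$.*

We fix this $C_*$. By (S), any $w\le n/2$ states span at most
$$\bigl(1+C/\log(n/w)\bigr)w\tag{3}$$
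edges. By (E), a set $U$ with $|U|\le n/2$ has at least $|U|/20$ predecessors outside itself, and the same bound holds for successors. In particular, the directed graph has diameter $O(\log n)$.

## 4. Action Noise in Generic MDPs

Our main theorem bounds the horizon in terms of the noise level alone. All full proofs are in Appendix A.

**Theorem 4.1** (Action Noise). *A generic permutation MDP with any $\epsilon$-action noise, $0<\epsilon\le1/d$, has horizon constant*
$$B=C\epsilon^{-2}\log^4(1/\epsilon).$$

No smoothness, density or randomness of the reward is required. The theorem also gives a concrete form of policy simplicity.

**Corollary 4.2** (Local Policies). *In this setting, for every reward, $\gamma\le1$ and $\delta\in(0,1)$, there is a stationary policy with loss at most $\delta$ that consults the model only within*
$$k=\left\lceil(2B/\delta)\log(4B/\delta^2)\right\rceil$$
*steps of the current state.*

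Indeed, take $\gamma'=\min\{\gamma,1-\delta/(2B)\}$ and act greedily after $k$ steps of value iteration. This policy is $\xi$-greedy with $\xi=(\gamma')^k/(1-\gamma')\le\delta/2$. The number of states that influence a decision is therefore bounded independently of $n$ and $\gamma$.

### 4.1. Proof Outline for Theorem 4.1

The proof has five steps. The first replaces the span by an average deviation.

**Lemma 4.3.** *In any MDP, suppose $\nu|V-m|\le B/2$ for every occupancy $\nu$ and every $V$ satisfying (1), where $m$ is a median of $V$ and $B\ge1$. Then $B$ is a horizon constant.*

Next, few states are much worse than the median, because random play escapes small sets.

**Lemma 4.4.** *Let $K$ be a transition matrix that preserves $\mu$ and satisfies (E) for some $\theta\in[0,1)$. If $V\ge KV-1$ has median $m$, then for $t>0$,*
$$\mu(V<m-t)\le2^{-(1-\theta)t/4},\qquad \mu(V\ge m+t)\le\frac{2\bigl(t+(1-\theta)^{-1}\bigr)}{(1-\theta)t^2}.$$

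A set of good states that is not too rare cannot be much better than the median, because the agent can steer to it.

**Lemma 4.5** (Reachability). *In the setting of Theorem 4.1, let $V$ satisfy (1) and have median $m$. If $\mu(V\ge m+t)\ge e^{-\ell}$ with $t\ge0$ and $\ell\ge2$, then*
$$t\le C(\ell+1/\epsilon)\exp\left(\frac{\lambda(\ell+C\log\ell)}{\log d}\right).$$

The main step shows that a large value cannot be sustained on a very rare set. Write $[f]_p=\sup_{t>0}t\,\mu(f\ge t)^{1/p}$ for the weak $L^p$ norm of $f\ge0$.

**Lemma 4.6** (Rare Sets). *In the setting of Theorem 4.1, let $p\ge C_0/\epsilon$ for a sufficiently large $C_0(d)$. Put*
$$h=\log p,\qquad\Lambda_p=\frac{8ph^2}{\epsilon},\qquad\ell_p=\frac{\log d}{\lambda}\bigl(\log(ph^2)+C\bigr)+Ch.$$
*Let $f,r\ge0$ satisfy $f\ne0$, $f\le r+Nf$ and $[f]_p\ge\Lambda_p[r]_p$. If $t$ attains $[f]_p$, then $\mu(f>t/4)\ge e^{-\ell_p}$.*

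To see the idea, follow the best edges inside a level set of $f$. Whenever every slip would leave the set, the height of $f$ above the level must grow by a factor of about $e^\lambda$. The available range of heights is about $p$. So roughly once in $(\log p)/\lambda$ steps, a second edge must remain inside the set. Sparsity forbids this many extra edges in a very rare set.

The factor $\log d/\lambda$ in Lemma 4.6 cancels exactly against $\lambda/\log d$ in Lemma 4.5. This cancellation produces the exponent two, and it is why (S) needs the exact leading coefficient $\log d$.

The last step passes from $\mu$ to arbitrary occupancies.

**Lemma 4.7** (Occupancy). *In any MDP, let $\|\cdot\|$ be the weak or the usual $L^p$ norm, with $p\ge2$. Let $L,\Lambda\ge1$ and $\alpha>0$. Suppose that for all $f\ge0$ and $U\subseteq S$:*

1. *$\|Nf\|\le L\|f\|$;*
2. *if $f\le\mathbf 1_U+Nf$ and $\mu(f>0)\le\alpha$, then $\|f\|\le\Lambda\mu(U)^{1/p}$.*

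*Then every occupancy satisfies $\nu(U)\le3L\Lambda(2\mu(U)/\alpha)^{1/p}$.*

## 5. How Far an Agent Must Look

A plan is typically interrupted after $1/\epsilon$ steps, so one might expect that depth to suffice. It does not.

**Theorem 5.1** (Lower Bound). *For each $d\ge2$ there are $c,\epsilon_0>0$ with the following property. Fix $\epsilon\in(0,\epsilon_0)$, and put $D=\lfloor\epsilon^{-2}/\log(1/\epsilon)\rfloor$ and $\gamma=1-1/D$. For independent uniform permutations, with probability tending to one as $n\to\infty$, under every $\epsilon$-action noise, every planner with lookahead at most $cD$ has loss at least $c$ for some reward.*

The construction compares two rates. Between slips, an agent can select one of $e^{\Theta(1/\epsilon)}$ destinations. Noise then disperses it at an entropy rate of only $O(\epsilon\log(1/\epsilon))$ per step. The benefit of one selection can therefore last about $D$ steps, and a shallower planner cannot tell lasting opportunities from brief ones.

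The bounded horizon of Theorem 4.1 is caused by the noise.

**Proposition 5.2** (No Noise). *In a generic permutation MDP with $\epsilon=0$ and $n$ large, there is a discount at which every planner with lookahead at most $\frac12\log_dn$ has loss at least $1/10$ for some reward.*

## 6. Limits of Horizon Shortening

### 6.1. Reversible Noise Has a Threshold

Add the inverse permutations as actions, so that one action undoes any slip. Execute the chosen action with probability $1-\epsilon$ and each other action with probability $\epsilon/(2d-1)$.

**Theorem 6.1** (Reversible Noise). *Suppose the underlying permutations are generic, and fix $\epsilon$.*

1. *If $\epsilon<\frac12$ and $n$ is large, there is a discount at which every planner with lookahead at most $\frac12\log_{2d}n$ has loss at least $(1-2\epsilon)/5$ for some reward.*
2. *If $\frac12<\epsilon\le1-\frac1{2d}$, there is a horizon constant depending only on $d$ and $\epsilon$.*

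Chen et al. (2026) analyze reversible noise for $\epsilon<1/2$, using the discount $2\gamma(1-\epsilon)/(1+\sqrt{1-4\gamma^2\epsilon(1-\epsilon)})$. At $\gamma=1$ this expression equals $\min\{1,(1-\epsilon)/\epsilon\}$. Theorem 6.1 shows that its change of behavior at $1/2$ corresponds to a transition in the planning problem. The first part also shows that expansion alone does not imply Theorem 4.1.

### 6.2. General MDPs

Without genericity, the horizon is still bounded if actions influence the next state weakly enough. Let $D_q(P\|Q)=\frac1{q-1}\log\sum_xP(x)^qQ(x)^{1-q}$ be the Rényi divergence.

**Theorem 6.2** (General Noise). *In any finite MDP, let $K$ be the transition matrix of a stationary randomized policy that preserves $\mu$. Suppose $\|Kf\|_2\le\theta\|f\|_2$ whenever $\mu f=0$, where $0<\theta<1$. If for some $q>1$,*
$$\max_{s,a}D_q\bigl(P(\cdot|s,a)\,\|\,K(s,\cdot)\bigr)\le I<\log(1/\theta),$$
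*then there is a horizon constant depending only on $\theta,q,I$. This conclusion fails at $I=\log(1/\theta)$.*

## 7. Conclusion

In almost every permutation MDP, arbitrarily weak action noise makes a local policy near-optimal for every reward. At constant accuracy, the required depth is $\epsilon^{-2}$ up to logarithms. The results leave open the exact logarithmic factor, the reversible case $\epsilon=1/2$, and the small-noise behavior of random dynamics that are not invertible.

# A. Proofs

## A.1. Generic Dynamics

**Proof of Lemma 3.1.** Friedman (2008) proves that for every fixed $\eta>0$, with probability tending to one, the undirected $2d$-regular graph of $d$ uniform permutations has second adjacency eigenvalue at most $2\sqrt{2d-1}+\eta$. Since $\sqrt{2d-1}/d<0.9$, this gives (E).

For (S), we use a first-moment count of subgraphs with parameters $(w,g,z)$. Note that $1\le g\le(d-1)z$. There are $\binom nw$ vertex sets. There are at most $\binom wz2^{(d+1)z}d^w$ ways to choose the irregular vertices, those among them with in-degree zero, and the outgoing labels at every vertex.

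Suppose $a\le z$ vertices have in-degree zero. Specify the heads of the edges by choosing one incoming edge for each other vertex and assigning the remaining $g+a\le dz$ edges freely. The number of choices is at most
$$\frac{(w+g)!}{(g+a)!}\,w^{g+a}\le w!\,(dw)^g(w/z)^{dz}e^z.$$
Each choice occurs with probability at most $(n-w)^{-(w+g)}$. The expected number of subgraphs is thus at most
$$\exp\bigl(w\log d-g\log(n/w)+2w^2/n+Cz\log(ew/z)\bigr).$$

If the parameters violate (S), then $g\log(n/w)>w\log2$, which implies $w^2/n\le g\le dz$. For large $C_*$, the expectation is then at most $e^{-4z\log(ew/z)}\le w^{-4}$. There are at most $dw^2$ pairs $(g,z)$ for each $w$. For fixed $w$ the expectation is $O(1/n)$, so the total tends to zero by dominated convergence. ∎

## A.2. Action Noise

**Proof of Lemma 4.3.** Let $V=V^*_{\gamma'}$ and $G(s,a)=\gamma'(NV-P_aV)(s)\ge0$. Then $R=V-\gamma'P_aV-G$. Summing along the trajectory of any policy gives
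$$J_\gamma(\pi)=(1-\gamma'/\gamma)\,\nu V+(\gamma'/\gamma)(1-\gamma)\,\mu V-\bar G,$$
where $\nu$ is its occupancy and $\bar G$ is its correspondingly averaged gap. For $\gamma=1$, take limits along a subsequence that realizes $J_1$.

We always have $\bar G\ge0$, and $\bar G\le\xi$ for a $\xi$-greedy policy. The values of $\nu V$ for two policies differ by at most $B$. ∎

**Proof of Lemma 4.4.** For any level $x$, the function $u=(x-V)_+$ satisfies $u\le1+Ku$. Multiplying by $u$ and using (E) gives
$$(1-\theta)\operatorname{Var}u\le\mu u.\tag{4}$$

If $x\le m$, then $\beta=\mu(V<x)\le1/2$. Since $(\mu u)^2\le\beta\|u\|_2^2$, we have $\operatorname{Var}u\ge\|u\|_2^2/2$, and hence $\mu u\le2\beta/(1-\theta)$. By Markov's inequality, lowering $x$ by $4/(1-\theta)$ at least halves $\beta$. This proves the first bound.

For $x=m+t$, we have $\mu u\le t+(1-\theta)^{-1}$ and $\operatorname{Var}u\ge t^2\mu(V\ge m+t)/2$. Now apply (4). ∎

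**Proof of Lemma 4.5.** By (2) and Lemma 4.4, we can choose $b=C\ell$ so that $Z=\{V<m-b\}$ satisfies $d\mu(Z)\le e^{-\ell}/(40\ell)$. Define
$$y=V-m+b,\qquad y_0=t+b,\qquad y_{j+1}=(1-\epsilon)y_j-1,\qquad U_j=\{y\ge y_j\}.$$
Then $y_j+1/\epsilon=e^{-\lambda j}(y_0+1/\epsilon)$, so the sets $U_j$ increase.

By (1) and (2), a state with a successor in $U_j$ and none in $Z$ belongs to $U_{j+1}$. Writing $U_j^+$ for $U_j$ together with its predecessors, we get
$$|U_{j+1}|\ge|U_j^+|-|U_j|/(40\ell).$$

Let $x_j=-\log\mu(U_j)\le\ell$, and let $J$ be the first index with $\mu(U_J)>1/2$. For $j<J$, expansion gives $x_{j+1}\le x_j-\log1.025$. Consequently $\sum_{j<J}1/x_j\le C\log\ell$.

The set $U_j^+$ has at most $(d+1)|U_j|$ states and spans at least $d|U_j|$ edges. When $x_j$ exceeds a constant, (3) therefore gives
$$x_{j+1}\le x_j-\log d+C/x_j.$$
After enlarging $C$, this holds for every $j<J$. Summing yields $J\log d\le\ell+C\log\ell$.

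Finally, $U_J$ contains a state with $V\le m$, so $y_J\le b$. Hence $t\le e^{\lambda J}(b+1/\epsilon)$. ∎

**Proof of Lemma 4.6.** Rescale so that $t=1$, and let $n_1=|\{f\ge1\}|$. Then
$$|\{f\ge x\}|\le x^{-p}n_1\qquad(x>0).\tag{5}$$
Put $\kappa=1/(ph^2)$ and $\rho=\epsilon\kappa/4=2/\Lambda_p$. The set $Z=\{f\ge2\}\cup\{r\ge\rho\}$ has at most $2^{1-p}n_1$ states. Outside $Z$, (2) gives
$$f(s)\le\rho+(1-\epsilon)f(s')+\epsilon f(s'').\tag{6}$$
By taking $C_0$ large, we may assume that $h$ and $p\epsilon$ exceed any needed constant.

*Step 1: many states have two good edges.* Let $Y=\{s\notin Z:f(s)\ge1,\ f(s'')>1/2\}$. If $f(s)\ge1$ and $s\notin Z\cup Y$, then (6) gives $f(s')\ge1+\epsilon/4$. By (5) and the in-degree bound, there are at most $d(1+\epsilon/4)^{-p}n_1$ such states. Thus $|Y|\ge n_1/2$.

*Step 2: choosing a subgraph.* For $\tau\in[1/4,1/2]$, explore forward from $Y$. At every reached state $s\notin Z$, include each of its two best edges whose head has $f>\tau$. Include no edge out of $Z$. Let $W_\tau$ be the resulting vertex set. These sets decrease in $\tau$, and $n_1/2\le|W_\tau|\le4^pn_1$.

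Choose $\tau$ minimizing $e^{20p\tau}|W_\tau|$. The minimum exists because $|W_\tau|$ is a nonincreasing, right-continuous step function. Comparison with the endpoint $1/4$ gives $\tau\le0.35$.

Write $W=W_\tau$, $w=|W|$ and $y=f-\tau$. For $0\le x\le0.15$, minimality gives $|W_{\tau+x}|\ge e^{-20px}w$. Therefore
$$|\{s\in W:y(s)\le x\}|\le20pxw.\tag{7}$$

Let $b_i$ count the vertices of out-degree $i$ in this subgraph. Then $b_2\ge|Y|$, and the subgraph has $w+g$ edges with $g=b_2-b_0$. By (6), a vertex of out-degree zero lies in $Z$ or has $y\le\rho$. Thus
$$b_0\le2^{2-p}w+20p\rho w\le6\epsilon w/h^2.\tag{8}$$

*Step 3: counting branch points.* On $W$, define
$$\psi=\max\left\{0,\log\frac8{y+\kappa}\right\}.$$
Then $\psi\le\Phi:=\log(8ph^2)\le2h$ everywhere, $\psi\le3$ on $Y$, and $\psi>\lambda$ outside $Z$.

If $s$ has out-degree one, then $y(s'')\le0$, and (6) gives
$$y(s')+\kappa\ge e^\lambda\bigl(y(s)+\kappa-5\rho\bigr).$$
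If it has out-degree two, then $y(s')\ge y(s)-\rho$. We have $5\rho/\kappa\le5/8$, and $\log(1-x)\ge-2x$ on $[0,5/8]$. So every vertex of positive out-degree satisfies
$$\psi(s)-\psi(s')\ge\lambda\,\mathbf 1\{\text{out-degree of }s\text{ is }1\}-\frac{10\rho}{y(s)+\kappa}.\tag{9}$$

Sum (9) over these vertices. By (7), at most $20w/h$ vertices have $y\le h\kappa$. Splitting at this value shows that the error terms total at most $53\epsilon w/h$.

The sum on the left is at most the total of $\psi$ over vertices that are not the head of an included best edge. Each such vertex lies in $Y$ or is the head of one of the $b_2$ second-best edges. Hence
$$\lambda(w-b_0-b_2)-53\epsilon w/h\le3|Y|+\Phi b_2\le(\Phi+3)b_2.$$
Together with (8), this gives, for large $h$,
$$g\ge\frac{\lambda w}{\Phi+C}>0,\qquad b_0\le g,\qquad b_2\le2g.\tag{10}$$

*Step 4: applying sparsity.* At most $3g$ vertices have out-degree different from one. At most $|Y|\le2g$ have in-degree zero. Since the in-degrees sum to $w+g$, at most $3g$ have in-degree above one. Thus $g\le z\le8g$.

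If $w\le n/2$, then (S) and (10) give
$$\log\frac nw\le\frac wg\log d+8C_*\log\frac{ew}g\le\frac{\log d}\lambda(\Phi+C)+Ch.$$
The final bound is immediate if $w>n/2$. Since $W\subseteq\{f>1/4\}$, the lemma follows. ∎

**Proof of Lemma 4.7.** Assume $U\neq\emptyset$, and put $\delta=L\Lambda(2\mu(U)/\alpha)^{1/p}$. We may assume $\delta<1$, so $\mu(U)<\alpha/2$. Define
$$f_0=0,\qquad f_{j+1}=(\mathbf 1_U-\delta+Nf_j)_+.$$
This sequence increases, so $f_j\le\mathbf 1_U+Nf_j$.

Suppose $\|f_j\|\le\Lambda\mu(U)^{1/p}$. By the first hypothesis,
$$\mu(f_{j+1}>0)\le\mu(U)+\mu(Nf_j>\delta)\le\alpha.$$
The second hypothesis then gives the same norm bound for $f_{j+1}$.

By induction, the limit $f$ is finite and satisfies $\mu f\le2\|f\|\le2\delta$. It also satisfies $f\ge\mathbf 1_U-\delta+Nf$. Under any policy, therefore,
$$\Pr(S_t\in U)\le\delta+\mathbb Ef(S_t)-\mathbb Ef(S_{t+1}).$$
Discounted averaging from $\mu$ gives $\nu(U)\le\delta+(1-\gamma)\mu f\le3\delta$. Long-run averaging from any start gives $\nu(U)\le\delta$. ∎

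**Proof of Theorem 4.1.** Take $C_0\ge\log d$ and $p_0=C_0/\epsilon$. By Lemma 4.6, the hypotheses of Lemma 4.7 hold for the weak $L^{p_0}$ norm with $L=d$, $\Lambda=\Lambda_{p_0}$ and $\alpha=e^{-\ell_{p_0}}/2$. Since $(2/\alpha)^{1/p_0}\le Cp_0\log^2p_0$, every occupancy satisfies
$$\nu(U)\le C_1\epsilon^{-4}\mu(U)^{1/p_0}.\tag{11}$$

Let $j=\lceil\log(C_1\epsilon^{-4})\rceil+2$ and $p=jp_0$. Then $j$ and $h=\log p$ are $O(\log(1/\epsilon))$, and $\lambda h=O(1)$.

Let $V$ satisfy (1), and put $f=(V-m)_+$, so that $f\le1+Nf$. Either $[f]_p<\Lambda_p$, or Lemma 4.6 applies with $r=1$. In the latter case, Lemma 4.5 gives
$$[f]_p\le t\le C(\ell_p+1/\epsilon)\exp\left(\frac{\lambda(\ell_p+C\log\ell_p)}{\log d}\right)\le\frac{Cph^3}{\epsilon}.$$

Combining either case with the exponential lower tail in Lemma 4.4, we obtain
$$\mu(|V-m|\ge x)\le(B_1/x)^p,\qquad B_1=Cph^3/\epsilon=O\bigl(\epsilon^{-2}\log^4(1/\epsilon)\bigr).$$
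By (11), $\nu(|V-m|\ge x)\le(eB_1/x)^j$. Integrating gives $\nu|V-m|\le2eB_1$, and Lemma 4.3 finishes the proof. ∎

## A.3. Lower Bounds

**Proof of Theorem 5.1.** Throughout, $\epsilon$ is sufficiently small. We construct a random reward and bound the expected loss.

*The reward.* Let $\mathcal T$ be the set of action words of length at most $D$ with at most $2\epsilon D$ letters other than $1$. It is closed under prefixes, and
$$|\mathcal T|\le(D+1)(ed/(2\epsilon))^{2\epsilon D}\le e^{C/\epsilon}.$$

Put $L=\lceil\log(\epsilon D)/\lambda\rceil$. Independently declare each state a *root* with probability $\omega=d^{-L}e^{\epsilon D}<1$. Give each root $u$ an independent lifetime $\zeta_u\in\{0,\dots,D\}$ with $\Pr(\zeta_u\ge j)=e^{-\epsilon j}$ for $j\le D$. Set $R(s)=1$ if $s$ is reached from some root $u$ by a word in $\mathcal T$ of length at most $\zeta_u$. Otherwise set $R(s)=0$.

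Let $T=D^2$. For fixed $\epsilon$, the undirected ball of radius $2T$ about a given state is a tree with probability $1-O(1/n)$. With probability tending to one, this therefore holds for all but $o(n)$ start states. Fix such a start $s_0$, and identify its ball with a ball in the infinite labelled tree.

*A good policy.* A state is a root of lifetime $D$ with probability $d^{-L}$. Make repeated attempts as follows. Inspect the $d^L$ states exactly $L$ steps ahead. If one is such a root, move toward it until arrival or the first slip. If none is, take one arbitrary step.

Different attempts inspect different depths, so their durations and outcomes form an i.i.d. sequence. An attempt has expected duration at most $1/\epsilon$. It succeeds with probability at least $(1-1/e)(1-\epsilon)^L\ge1/(4\epsilon D)$. By Wald's identity and Markov's inequality, a success occurs by time $8D$ with probability at least $1/2$.

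After a success, choose action $1$ for $D$ steps. With probability at least $1/2$, the executed word lies in $\mathcal T$. The expected optimal normalized value is therefore at least
$$\tfrac14\gamma^{8D}(1-\gamma^D)\ge c_0>0.\tag{12}$$

*Every policy enters few reward regions.* Let $F$ be the tree of forward descendants of $s_0$. All directed paths from a given root into $F$ enter it at the same vertex. For $v\in F$, let $X(v)$ count the roots that enter at $v$ by a word in $\mathcal T$, including $v$ itself if it is a root. These variables are independent. With $\alpha=\omega|\mathcal T|$, they satisfy $\Pr(X(v)=j)\le\alpha^j$.

Set
$$\beta=1/\log(1/\epsilon),\qquad p=(1+\beta)\log d/\lambda,\qquad x=8\alpha^{1/p}.$$
Then $d(1-\epsilon)^p=d^{-\beta}\le1-\beta/2$, and
$$x\le C(\epsilon D)^{-1/(1+\beta)}\le C/(\epsilon D)\le1.$$
Since $j^p\le2^{(j-1)p}$ and $2^p\alpha\le1/2$, we also have $\mathbb EX(v)^p\le2\alpha$.

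Define $f=0$ at depth $T$ of $F$. At smaller depths, define recursively
$$f(v)=\bigl(X(v)-\epsilon x+(1-\epsilon)f(v')+\epsilon f(v'')\bigr)_+.$$
We claim that $\mathbb Ef(v)^p\le(x/2)^p$.

Assume this for the independent child values $f_1,\dots,f_d$. Let $Q=((1-\epsilon)f(v')+\epsilon f(v'')-\epsilon x)_+$. If $f(v'')\le x$, then $Q\le(1-\epsilon)f(v')$, and in all cases $Q\le f(v')$. Hence
$$Q^p\le(1-\epsilon)^p\sum_af_a^p+\sum_{a\ne b}f_a^p\,\mathbf 1\{f_b>x\}.$$
It follows that $\mathbb EQ^p\le(1-\beta/2+d^22^{-p})(x/2)^p$.

If $X(v)=0$, then $f(v)=Q$. Otherwise $f(v)\le X(v)(1+Q)$. By independence and $\mathbb E(1+Q)^p\le2^p$,
$$\mathbb Ef(v)^p\le\mathbb EQ^p+2^{p+1}\alpha\le\bigl(1-\beta/2+(d^2+2)2^{-p}\bigr)(x/2)^p\le(x/2)^p.$$
This proves the claim.

By (2), any policy satisfies $\mathbb EX(S_i)\le\epsilon x+\mathbb Ef(S_i)-\mathbb Ef(S_{i+1})$ for $i<T$, even if it knows the reward. Therefore
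$$\sum_{i<T}\gamma^i\,\mathbb EX(S_i)\le\epsilon xD+x\le C.\tag{13}$$

*A shallow planner gains little per entry.* Define a height $\chi$ on the ball by $\chi(s_0)=0$, increasing by one along each directed edge. Suppose the planner has lookahead $k\le D$. Its trajectory through time $i$ depends on the lifetimes only through the values $\min\{\chi(u)+\zeta_u,\,i+k\}$.

Condition on these values, the root set and that trajectory. For a root $u$ counted by $X(S_i)$, the expected excess $(\chi(u)+\zeta_u-i-k)_+$ is at most $\sum_{j\ge1}e^{-\epsilon j}\le1/\epsilon$. This root thus supplies at most $k+1+1/\epsilon$ rewarded steps in expectation.

Every reward received at time $t<T$ comes from a root counted by some $X(S_i)$ with $i\le t$. By (13), the planner's expected normalized value is at most
$$C(k+1+1/\epsilon)/D+\gamma^T.$$
This is below $c_0/2$ if $k\le cD$ and $c,\epsilon$ are small. Compare with (12) and average over start states. Some realization of the reward gives loss at least $c_0/4$. ∎

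**Proof of Proposition 5.2.** Let $T=O(\log n)$ be the directed diameter, and put $\gamma=1-1/T$. Choose $u$ uniformly and give reward one to $u,\sigma_1u,\dots,\sigma_1^Tu$. The optimal normalized value is at least $\gamma^T(1-\gamma^T)>1/8$.

Couple the planner with its run on the zero reward. It reads $O(\sqrt n)$ states per step, and each is rewarded with probability at most $(T+1)/n$. It has therefore seen a reward by time $t$ with probability $O((t+1)T/\sqrt n)$. Its expected normalized value is $O(T^2/\sqrt n)=o(1)$. ∎

## A.4. Reversible and General Noise

Both upper bounds follow from one criterion.

**Lemma A.1.** *Suppose $K$ preserves $\mu$, satisfies (E) for some $\theta\in[0,1)$, and satisfies $Kf\le Nf$ for all $f$. Fix $p\ge2$, $L\ge1$, $\rho\in(0,1)$ and $\alpha>0$. In both $L^p$ and $L^{2p}$, suppose that $\|Nf\|\le L\|f\|$ for $f\ge0$, and that $\|Nf\|\le\rho\|f\|$ if also $\mu(f>0)\le\alpha$. Then there is a horizon constant depending only on $\theta,p,L,\rho,\alpha$.*

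*Proof.* Constants here depend on these parameters. Let $V$ satisfy (1). Lemma 4.4 gives a constant $t_0$ with $\mu(V>m+t_0)\le\alpha$. The function $f=(V-m-t_0)_+$ satisfies $f\le1+Nf$, so $\|f\|_{2p}\le1/(1-\rho)$. Together with the lower tail, this gives $\mu(|V-m|\ge t)\le Ct^{-2p}$.

Lemma 4.7 applies in $L^p$ with $\Lambda=1/(1-\rho)$. It gives $\nu(|V-m|\ge t)\le Ct^{-2}$ for every occupancy. Integrate and apply Lemma 4.3. ∎

**Proof of Theorem 6.1, part 1.** Reward one uniformly chosen state $u$. Let the agent always choose an edge of a shortest path to $u$, and let $\Delta_t$ be its distance from $u$. Then
$$\mathbb E\Delta_{t+1}\le\mathbb E\Delta_t-(1-2\epsilon)+2\Pr(S_t=u).$$
If $T=O(\log n)$ is the diameter, discounted averaging gives $2J_\gamma\ge1-2\epsilon-(1-\gamma)T$. Choose $1-\gamma=(1-2\epsilon)/(2T)$, so that $J_\gamma\ge(1-2\epsilon)/4$. The coupling in Proposition 5.2 shows that a planner with the stated lookahead has expected value $o(1)$. ∎

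**Proof of Theorem 6.1, part 2.** The uniform policy has transition matrix $(K+K^\top)/2$, which satisfies (E). Also $\|Nf\|_p^p\le2d\|f\|_p^p$ for $f\ge0$. By Lemma A.1, it suffices to prove contraction on small supports for all large $p$.

Let $W$ consist of the support of $f\ge0$ and its neighbors. Given $\eta>0$, if the support has small enough measure, then (3) shows that each $W'\subseteq W$ spans at most $(1+\eta)|W'|$ edges.

By the fractional form of Hall's theorem, the edges in $W$ have a fractional matching to their endpoints that covers each edge to weight $1/(1+\eta)$. Decompose it into matchings. This gives a random assignment of edges to their ends in which each vertex receives at most one edge, and each edge is unassigned with probability at most $\eta$.

Put $\Delta=2d-1$. Give an edge-end weight $(1-\epsilon)/\Delta$ if its edge is assigned to that end. Give every other end the larger weight $\epsilon$. At a state $s\in W$, write $c_b$ for these weights, $f_b$ for the values at the opposite ends, and $q_b$ for the execution probabilities under some action. Hölder's inequality gives
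$$\Bigl(\sum_bq_bf_b\Bigr)^p\le\Bigl(\sum_bq_b(q_b/c_b)^{1/(p-1)}\Bigr)^{p-1}\sum_bc_bf_b^p.$$

As $p\to\infty$, the prefactor tends to $\prod_b(q_b/c_b)^{q_b}$. At most one end at $s$ has the smaller weight, and the intended action is the most likely one. The limit is therefore largest when these coincide, and it then equals $\Delta^{1-2\epsilon}<1$. There are finitely many cases, so for all large $p$ every prefactor is at most some $\Gamma<1$.

Sum over $s$. For a state $v$ in the support, the weights multiplying $f(v)^p$ are those at the opposite ends of its edges. They total at most $\Delta\cdot(1-\epsilon)/\Delta+\epsilon=1$, plus one for each unassigned edge-end at $v$. Averaging over assignments gives
$$\|Nf\|_p^p\le\Gamma(1+2d\eta)\|f\|_p^p.$$
Choose $\eta$ so that this factor is below one. ∎

**Proof of Theorem 6.2.** The matrix $K$ satisfies (E) and $Kf\le Nf$. For $p\ge q/(q-1)$, Hölder's inequality and the monotonicity of Rényi divergence in its order give
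$$(Nf)^p\le e^IK(f^p)\qquad(f\ge0).$$
Thus $N$ is bounded on nonnegative functions in $L^{2p}$. If $\mu(f>0)\le\alpha$, then
$$\|K(f^p)\|_2^2\le\theta^2\|f^p\|_2^2+(\mu f^p)^2\le(\theta^2+\alpha)\|f^p\|_2^2.$$
Choose $\alpha$ with $e^I\sqrt{\theta^2+\alpha}<1$, and apply Lemma A.1 with exponents $2p$ and $4p$.

For sharpness, take uniform $\mu$ and two actions. The first stays put. The second, which defines $K$, stays put with probability $\theta$ and otherwise resamples from $\mu$. Both divergences are at most $\log(1/\theta)$.

Give half the states reward $1/2$, one further state reward $1$, and the rest reward zero. For fixed $\gamma'$, as $n\to\infty$,
$$\mu V^*_{\gamma'}\le\frac1{2(1-\gamma')}-\frac14+o(1).$$
So for large $n$, the $\gamma'$-optimal policy stays forever at a state of reward $1/2$. The optimal average reward is $1$. Since $\gamma'$ can be arbitrarily close to one, no horizon constant is independent of $n$. ∎
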